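\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Rm}{\mathbb R_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\np}[1]{|#1|_{\mathcal P}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}

\title{A Perron--Frobenius Theorem for Products of Random Topical Maps,\\ and Stability without Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recursion $x(n+1)=f_n(x(n))$, where $\{f_n\}$ is a stationary and ergodic sequence of continuous, monotone and additively homogeneous maps of $(\R\cup\{-\infty\})^k$. Random (max,+) matrices are the basic example. No irreducibility, contraction or tightness is assumed. Suppose that the positive part of $\max_i f_0(0)_i$ is integrable and that the top Lyapunov exponent is finite. Our main result is that this exponent is attained by a stationary eigenvector with at most $k$ branches, which the dynamics permutes. The bound $k$ is optimal.

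When $f_0(0)$ is finite and integrable, we also prove a theorem of Loynes type. A single number, formed from finitely many Lyapunov exponents, is positive exactly when the coordinates drift apart linearly. It is negative exactly when a stationary regime attracts all trajectories to within a fixed distance. For (max,+) matrices with integrable finite entries and no row equal to $-\infty$, we settle the critical case as well. This gives a necessary and sufficient condition for the existence of a stationary regime, whatever the random pattern of finite entries.
\end{abstract}

\section{Introduction}

The subject of this paper is the recursive equation
\begin{equation}\label{eq-rec}
x(n+1)=f_n(x(n)),\qquad x(0)=x_0\in\R^k .
\end{equation}
The sequence $\{f_n\}$ is stationary and ergodic. Each $f_n$ is \emph{topical}: it is continuous, preserves the coordinatewise order and commutes with the addition of constants. The leading example is the (max,+) product
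\[
f_n(x)_i=(A(n)\otimes x)_i=\max_j\,(A_{ij}(n)+x_j),
\]
which governs event graphs and many queueing networks \cite{BCOQ}. Other examples are min-max recursions, dynamic programming operators of zero-sum games and, in logarithmic coordinates, nonnegative matrices \cite{LeNu}.

As in Mairesse \cite{Mai}, we separate first order quantities, which are growth rates, from second order quantities, which are differences such as $x_i(n)-x_j(n)$. The top Lyapunov exponent $\gamma=\lim_n\max_i x_i(n)/n$ exists by Kingman's theorem \cite{Vin}, and finer first order results are given in \cite{BoMa,GoKa,Mer08}. The second order problem is to find stationary solutions of the random eigenvector equation
\begin{equation}\label{eq-eig}
f_n(z(n))=\lambda(n)+z(n+1),\qquad \lambda(n)\in\R .
\end{equation}

For a single map, Perron--Frobenius theory treats this equation in two stages. First, a finite exponent $\gamma$ is always an eigenvalue, provided that eigenvectors may have coordinates equal to $-\infty$ \cite[Ch.~5]{LeNu}. Second, there are criteria for an eigenvector with finite coordinates to exist \cite{AGH,GaGu,Lins}. The usual proof of the first statement rests on Brouwer's theorem, which fails for random maps \cite{OcOs}.

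The known random results rely on further structure. Evstigneev \& Pirogov \cite{EvPi} assume strict monotonicity. Baccelli \cite{Bac} treats (max,+) matrices whose finite entries occupy fixed positions. Mairesse \cite{Mai} characterizes convergence to a unique regime when some product of the matrices has a projectively bounded image with positive probability. In a closing remark he proposes to handle all other models by decomposing them into sub-models of this kind. That remark is our starting point.

We prove three results. They assume nothing about the structure of the maps, beyond finiteness and integrability conditions stated below.
\begin{itemize}
\item If $\gamma$ is finite, it is attained by a solution of \eqref{eq-eig} which takes at most $k$ values once the input is given. No smaller bound holds (Theorem \ref{th-pf}, under (H1)).
\item For maps preserving $\R^k$, finitely many Lyapunov exponents determine a number $\kappa$. The coordinates drift apart linearly if and only if $\kappa>0$. There is a stationary regime which attracts every trajectory to within a fixed distance if and only if $\kappa<0$ (Theorem \ref{th-loynes}, under (H2)).
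\item For (max,+) matrices we construct the decomposition into sub-models. They are random, and in general they can be labelled only on a finite extension of the probability space. We deduce a necessary and sufficient condition for a stationary regime to exist, which covers the case $\kappa=0$ (Theorem \ref{th-mp}, under (H3)).
\end{itemize}
Uniqueness and coupling of regimes are not studied here.

The main difficulty is the bound $k$. Averaging produces solutions with up to $k!$ values. We merge the values whose eigenvalues differ by a coboundary, and show that at most $k$ groups remain. The merging procedure may diverge. When it does, it produces a new solution, and a comparison with one fixed trajectory shows that this can happen only finitely many times.

Section \ref{se-models} describes two models used as illustrations. Sections \ref{se-top} and \ref{se-reg} collect the tools. The general results are stated in Section \ref{se-res}, and Section \ref{se-mp} deals with (max,+) matrices. The longer proofs are in the Appendix.

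\section{Two Guiding Models}\label{se-models}

\subsection{A ring with random delays}\label{ss-ring}
Let $k\ge2$ tokens travel round a ring of $k$ stations without interacting:
\[
x_{i+1}(n+1)=x_i(n)+\xi_i(n),\qquad i\in\mathbb Z/k\mathbb Z .
\]
The delays $\xi_i(n)$ are i.i.d., integrable and not constant, and are defined on their canonical product space. The (max,+) matrix of this system is irreducible and has a fixed structure. Even so, \eqref{eq-eig} has no solution which is a function of the delays, whether or not some coordinates are allowed to be $-\infty$ (Example \ref{ex-ring}). A general theorem must therefore allow many-valued eigenvectors.

\subsection{Task graphs with a quorum}\label{ss-quorum}
Let $k\ge 2$ processors work in rounds, and let $x_i(n)$ be the date at which processor $i$ ends round $n$. If each task waits for all the tasks in a random set, we obtain the (max,+) task graphs of \cite{Mai}. If it waits for only some of them, the recursion is topical but is no longer (max,+) linear. Suppose for instance that a free processor starts a new round as soon as $k-1$ processors have ended the current one. Then
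\begin{equation}\label{eq-quorum}
x_i(n+1)=\max\bigl(x_i(n),\,x_{(k-1)}(n)\bigr)+\sigma_i(n),
\end{equation}
where $x_{(k-1)}$ is the second largest coordinate of $x$. The durations $\sigma(n)$ form a stationary and ergodic sequence of integrable vectors. The question is whether a slow processor is left further and further behind (Example \ref{ex-quorum}).

\section{Topical Maps}\label{se-top}

Put $\eps=-\infty$, $\Rm=\R\cup\{\eps\}$ and $[k]=\{1,\dots,k\}$. The vector with all coordinates equal to $\eps$ is also written $\eps$. We give $\Rm^k$ the product order and topology, and write $x\oplus y$ for the coordinatewise maximum. A real number added to a vector is added to each coordinate. Set
\[
\tp x=\max_i x_i,\qquad \supp x=\{i:x_i>\eps\},\qquad \bar x=x-\tp x\quad(x\ne\eps).
\]
The set $\Delta=\{x\in\Rm^k:\tp x=0\}$ is compact. For $I\subset[k]$, the vector $e_I$ equals $0$ on $I$ and $\eps$ elsewhere. For $x\in\R^k$, we write $\np{x}=\max_ix_i-\min_ix_i$.

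\begin{defi}
A map $f:\Rm^k\to\Rm^k$ is \emph{topical} if it is continuous, order preserving, and satisfies $f(x+s)=f(x)+s$ for all $s\in\R$.
\end{defi}

An order preserving and additively homogeneous map of $\R^k$ has a unique topical extension to $\Rm^k$ \cite{BNS}. In particular, a topical map $f$ which preserves $\R^k$ has a topical \emph{dual} $f^*$, given on $\R^k$ by $f^*(x)=-f(-x)$.

For $x\neq\eps$, define
\[
t(x,y)=\inf\{s\in\R:x\le y+s\}=\max_{i\in\supp x}(x_i-y_i).
\]
This quantity is finite if and only if $\supp x\subset\supp y$. It satisfies the triangle inequality, and $t(x\oplus x',y)=\max(t(x,y),t(x',y))$. If $f$ is topical and $f(x)\ne\eps$, then
\begin{equation}\label{eq-ne}
t(f(x),f(y))\le t(x,y).
\end{equation}
The projective distance is $d(x,y)=t(x,y)+t(y,x)$. It is finite exactly when $x$ and $y$ have the same support, and it equals $\np{x-y}$ on $\R^k$. The points of $\Delta$ with a given support form a \emph{face}. Under $d$, each face is isometric to a finite-dimensional normed space.

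The support of $f(x)$ depends only on that of $x$. We thus obtain an inclusion preserving map $b(I)=\supp f(e_I)$, which we call the \emph{support map} of $f$.

\section{Stationary Regimes and Eigenvectors}\label{se-reg}

\subsection{The framework}
Let $(\Omega,\mathcal F,P)$ be a standard probability space with an invertible, measure preserving and ergodic shift $\theta$. Let $f_\omega$ be a topical map depending measurably on $\omega$. Put $f_n=f_{\theta^n\omega}$ and $f^n_\omega=f_{n-1}\circ\cdots\circ f_0$. The support maps $b_\omega$ and $b^n_\omega$ are defined accordingly. We often omit $\omega$, and relations between random variables hold almost surely. We use two hypotheses.
\begin{itemize}
\item[(H1)] $(\tp f(0))^+$ is integrable, and $\gamma:=\inf_n\frac1nE\tp f^n(0)>-\infty$.
\item[(H2)] $f(0)$ belongs to $\R^k$ and is integrable.
\end{itemize}
Under (H1), Kingman's theorem gives $\tp f^n(x_0)/n\to\gamma$ almost surely and in $L^1$, for all $x_0\in\R^k$. Under (H2) the maps preserve $\R^k$, and (H1) holds for both $f$ and $f^*$. Objects attached to $f^*$ carry a star. In particular $\np{x(n)}/n\to\gamma+\gamma^*$.

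A \emph{finite extension} of $\Omega$ is a space $\{(\omega,a):a\in S(\omega)\}$, where $S(\omega)$ is a random finite set of constant cardinality with its uniform law, together with a shift which maps $S(\omega)$ bijectively onto $S(\theta\omega)$. We denote this shift by $\theta$ as well. A finite extension has finitely many ergodic components, and they are finite extensions. A \emph{coboundary} is a function $h\circ\theta-h$ with $h$ real and measurable. We write $S_n\lambda=\sum_{j<n}\lambda\circ\theta^j$.

The following facts are standard.
\begin{itemize}
\item[(E1)] In a probability preserving system, $h\circ\theta\le h$ implies $h\circ\theta=h$, and so does $h\circ\theta\ge h$. In the ergodic case $h$ is then constant.
\item[(E2)] In an ergodic system, a coboundary with integrable positive part is integrable and has mean $0$. This follows from Birkhoff's theorem, since $h\circ\theta^n/n\to0$ in probability.
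\item[(E3)] A skew product over $\theta$ with a finite fibre $S$ has at most $|S|$ ergodic invariant probabilities with marginal $P$. Indeed, two such measures are mutually singular, so their conditional laws on $S$ have disjoint supports.
\item[(E4)] Let $X$ be a compact metric space. A \emph{test function} on $\Omega\times X$ is measurable in $\omega$, continuous in $x$, and dominated by an integrable function of $\omega$. The probabilities with marginal $P$ are sequentially compact for convergence against test functions. If $\mu_N\to\mu$ and a measurable set $B$ has closed fibres, then $\mu(B)\ge\limsup\mu_N(B)$. See \cite[Ch.~3--4]{Cra}.
\end{itemize}

\subsection{Eigenvectors and weak regimes}
For $x\in\Delta$, put $\varphi(\omega,x)=\tp f_\omega(x)$, so that $\varphi\le\tp f_\omega(0)$. Where $\varphi>\eps$, put
\[
F_\omega(x)=f_\omega(x)-\varphi(\omega,x),\qquad T(\omega,x)=(\theta\omega,F_\omega(x)).
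\]

\begin{defi}
An \emph{eigenvector with $p$ branches} is a random set $Z(\omega)$ of $p\ge1$ points of $\Delta$ such that $F_\omega$ is defined on $Z(\omega)$ and maps it onto $Z(\theta\omega)$. Its graph is a finite extension of $\Omega$, and $Z$ is \emph{ergodic} if this extension is. It is \emph{dominant} if $\tp f^n_\omega(z)/n\to\gamma$ for every $z\in Z(\omega)$. A \emph{stationary regime} is an eigenvector with a single branch, which belongs to $\R^k$.
\end{defi}

\begin{defi}
A \emph{weak regime} is a $T$-invariant probability $\mu$ on $\Omega\times\Delta$, with marginal $P$, such that $\varphi>\eps$ $\mu$-almost surely. It is \emph{interior} if it is carried by $\Omega\times\R^k$. Under (H1), its \emph{exponent} is $\int\varphi\,d\mu$.
\end{defi}

Interior weak regimes are the weak stationary solutions of Anantharam \& Konstantopoulos \cite{AnKo}. Since $\theta$ is ergodic, almost all ergodic components of a weak regime are weak regimes. The sum of $\varphi$ over the first $n$ steps of the orbit of $(\omega,x)$ equals $\tp f^n_\omega(x)$, which is at most $\tp f_\omega^n(0)$. Hence every exponent is at most $\gamma$.

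\section{Statement of the Results}\label{se-res}

\subsection{Earlier results}
We recall three results for comparison. None of them is used in the proofs.

Evstigneev \& Pirogov \cite{EvPi} assume, among other things, that some product $f^n$ is strictly monotone, so that raising one input coordinate raises every output coordinate. They obtain a unique and attracting stationary regime. See \cite{BEP} for general cones. For $k\ge2$, a (max,+) matrix is never strictly monotone.

Baccelli \cite{Bac} considers (max,+) matrices of fixed structure. Take two irreducible blocks, the upstream one having exponent $u$ and a unique regime, and the downstream one having exponent $a$. The system has a unique regime if $a<u$, and its coordinates drift apart if $a>u$.

Mairesse \cite{Mai} works under his condition II, that some product of the matrices has finite projective diameter with positive probability. He shows that convergence to a unique regime is equivalent to the existence of an asymptotic pattern of rank one.

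\subsection{Preliminary results}

\begin{prop}\label{pr-finite}
Every ergodic weak regime is the uniform law on the graph of an eigenvector with at most $k!$ branches.
\end{prop}

The proof is in \S\ref{ap-finite}. The bound is attained by i.i.d.\ uniform permutations of the coordinates, acting on a vector with distinct entries. Related bounds are known for the periods of a single map \cite{AGLN,Mar}. Merlet \cite{Mer10} obtained the bound $k!$ in his study of minimal orbits of semigroups of (max,+) matrices.

\begin{prop}\label{pr-tight}
Under (H2), the following are equivalent:
\begin{enumerate}
\item the laws of $\np{x(n)}$ are tight for some, or for every, $x_0\in\R^k$;
\item there is an interior weak regime;
\item there is a stationary regime.
\end{enumerate}
\end{prop}

The proof is in \S\ref{ap-merge}. For a single map, the equivalence between bounded orbits and finite eigenvectors is due to Gaubert \& Gunawardena \cite{GaGu}.

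\subsection{The Perron--Frobenius theorem}

\begin{theo}\label{th-pf}
Under (H1), there is a dominant eigenvector with at most $k$ branches. In other words, there are $p\le k$ random vectors $z_1,\dots,z_p\in\Delta$, real random variables $\lambda_1,\dots,\lambda_p$ and a random permutation $\pi$ of $[p]$ such that, for every $a$,
\[
f_\omega(z_a(\omega))=\lambda_a(\omega)+z_{\pi_\omega(a)}(\theta\omega),
\qquad \lim_n\frac1n\tp f^n_\omega(z_a(\omega))=\gamma .
\]
The set $\{z_1,\dots,z_p\}$ can be chosen as a function of the past $\{f_n,\ n<0\}$. If moreover $b_\omega(I)\supset I$ for all $I$, one can take $p=1$.
\end{theo}

The proof is in \S\ref{ap-pf}. The last condition holds when $f_\omega(x)\ge x$, as is usual for sequences of dates. It also holds for (max,+) matrices with a finite diagonal.

\medskip\noindent{\bf Remark } By taking exponentials, the theorem applies to continuous order preserving maps $g_\omega$ of $[0,\infty)^k$ which are homogeneous of degree one. The hypotheses are then that $\log^+\|g_\omega(1,\dots,1)\|$ is integrable and that the top exponent is finite.

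\begin{exam}[the bound $k$ is optimal]\label{ex-ring}
Let $Z$ be any eigenvector of the ring of \S\ref{ss-ring}. Suppose that, with positive probability, a branch has two finite coordinates. After $nk$ steps their difference has changed by a sum of $nk$ i.i.d.\ non-degenerate symmetric terms. The modulus of this sum tends to infinity in probability, which contradicts the stationarity of $Z\circ\theta^{nk}$. Hence $Z=\{e_{\{i\}}:i\in S\}$ for a random set $S$ with $S\circ\theta=S+1$. Since $\theta^k$ is ergodic, $S$ is constant, and so $S=\mathbb Z/k\mathbb Z$. The only eigenvector has exactly $k$ branches.
\end{exam}

\subsection{Stability of topical models}
Assume (H2). The next definition describes the ways in which a group $I$ of coordinates can remain infinitely far above a group $J$.

\begin{defi}
A \emph{splitting} is an ergodic invariant probability $\nu$ for the map
\[
(\omega,I,J)\longmapsto(\theta\omega,\,b_\omega(I),\,b^*_\omega(J)),
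\]
with marginal $P$, under which $I$ and $J$ are nonempty and disjoint. Its exponents are the $\nu$-almost sure limits
\[
\gamma_\nu=\lim_n\frac1n\tp f^n_\omega(e_I),\qquad
\gamma^*_\nu=\lim_n\frac1n\tp (f^*)^n_\omega(e_J).
\]
We set $\kappa=\max_\nu(\gamma_\nu+\gamma_\nu^*)$, with $\kappa=-\infty$ if there is no splitting.
\end{defi}

The two limits exist in $[-\infty,\infty)$ and are constant, by Kingman's theorem. By (E3) there are at most $3^k$ splittings, and they depend only on the support maps. The number $\gamma_\nu$ is the speed of the group $I$ when all other coordinates are at $-\infty$. The number $-\gamma_\nu^*$ is the speed of the lowest coordinate of $J$ when all the others are at $+\infty$.

\begin{theo}\label{th-loynes}
Assume (H2).
\begin{enumerate}
\item For all $x_0\in\R^k$, we have $\np{x(n)}/n\to\max(\kappa,0)$ almost surely.
\item We have $\kappa<0$ if and only if there are a stationary regime $Z$ and a constant $C$ such that, almost surely,
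\begin{equation}\label{eq-attr}
\lim_n d\bigl(f^n_\omega(x_0),Z(\theta^n\omega)\bigr)\le C\qquad\text{for all }x_0\in\R^k .
\end{equation}
\end{enumerate}
\end{theo}

The proof is in \S\ref{ap-loynes}. Part 2 is a random counterpart of the theorem of Lins \cite{Lins} on nonempty bounded eigenspaces.

In particular, a system without splittings has a stationary regime. This is a purely combinatorial criterion, comparable to those of \cite{AGH,GaGu} for a single map. It covers every system satisfying (H2) and condition II of \cite{Mai}, because a product with projectively bounded image sends each support to $\emptyset$ or to $[k]$.

\begin{exam}[quorum]\label{ex-quorum}
For the model \eqref{eq-quorum}, $b(I)=I$ if $|I|\le1$ and $b(I)=[k]$ otherwise. Also $b^*(J)=J$ if $|J|\ge k-1$ and $b^*(J)=\emptyset$ otherwise. The splittings are therefore the constant pairs $I=\{i\}$, $J=[k]\setminus\{i\}$. The group $I$ moves at speed $E\sigma_i$. With $x_i=+\infty$, the processors of $J$ all wait for one another, and move at speed $E\max_{j\ne i}\sigma_j$. Hence
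\[
\kappa=\max_i\Bigl(E\sigma_i(0)-E\max_{j\ne i}\sigma_j(0)\Bigr).
\]
\end{exam}

\noindent{\bf Remark } When $\kappa=0$, the exponents do not decide whether a stationary regime exists. The deterministic maps $(x_1,\max(x_1,x_2))$ and $(x_1,\log(e^{x_1}+e^{x_2}))$ have the same splitting and the same exponents, but only the first has a finite eigenvector. We resolve the critical case only for (max,+) matrices.

\section{(max,+) Matrices of Arbitrary Structure}\label{se-mp}

In this section $f_\omega(x)=A(\omega)\otimes x$, and we assume the following, which implies (H2).
\begin{itemize}
\item[(H3)] No row of $A$ equals $\eps$, and $\sum_{i,j}|A_{ij}|\,1_{\{A_{ij}>\eps\}}$ is integrable.
\end{itemize}
There is an arc from node $j$ at time $n$ to node $i$ at time $n+1$ when $A_{ij}(\theta^n\omega)>\eps$. This entry is the weight of the arc.

\subsection{Random classes}
The support maps now preserve unions. Let
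\[
\mathcal L(\omega)=\bigcap_n b^n_{\theta^{-n}\omega}\bigl(2^{[k]}\bigr).
\]
The intersection is decreasing, so it stabilizes. The family $\mathcal L(\omega)$ contains $[k]$ and is closed under unions, and $b_\omega$ maps it onto $\mathcal L(\theta\omega)$. By (E1) its cardinality is constant. Hence $b_\omega:\mathcal L(\omega)\to\mathcal L(\theta\omega)$ is a union preserving bijection, and so an isomorphism for inclusion. The event that $b^n_\omega$ takes all its values in $\mathcal L(\theta^n\omega)$ increases with $n$, and its probability tends to $1$. It therefore holds for all large $n$, almost surely.

Call a member of $\mathcal L$ \emph{prime} if it is nonempty and is not a union of strictly smaller members. Every member is a union of primes, and $b_\omega$ maps primes bijectively to primes. The enumerations $(J_1,\dots,J_r)$ of the primes form a finite extension of $\Omega$. We fix an ergodic component $\tilde\Omega$ of it and work on $\tilde\Omega$ from now on. Then $b(J_a)=J_a\circ\theta$, and the inclusions between the $J_a$ are not random.

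\begin{defi}
The \emph{class} $a$ is the random set
\[
C_a=\{i\in J_a:\ b^n(\{i\})=J_a\circ\theta^n\text{ for all large }n\}.
\]
It is \emph{initial} if $J_a$ is maximal among the primes.
\end{defi}

\begin{prop}\label{pr-class}
Almost surely, the following hold.
\begin{enumerate}
\item The classes are nonempty and disjoint, so $r\le k$. If $C_c$ meets $J_a$, then $J_c\subset J_a$.
\item A path which starts and ends in class $a$ stays in class $a$.
\item Every arc entering an initial class comes from that class.
\item Every infinite forward path eventually stays in one class.
\end{enumerate}
\end{prop}

\begin{proof}
1. For large $n$, the sets $b^n(\{i\})$, $i\in J_a$, belong to $\mathcal L\circ\theta^n$, and their union is the prime $J_a\circ\theta^n$. One of them is therefore equal to it, and $C_a\neq\emptyset$. If $i\in C_c\cap J_a$, then $J_c\circ\theta^n=b^n(\{i\})\subset J_a\circ\theta^n$ for large $n$, so $J_c\subset J_a$. Disjointness follows.

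2. An intermediate node lies in $J_a$ and leads to a node of $C_a$. Any such node belongs to $C_a$.

3. The origin of an arc entering $C_a$ lies in some prime $J_c$. Then $C_a$ meets $J_c$, so $J_a\subset J_c$, and $c=a$ by maximality. We conclude as in 2.

4. Let $(i_n)$ be the path. Let $K_n\in\mathcal L(\omega)$ be the member such that $b^m_\omega(K_n)=b^{m-n}_{\theta^n\omega}(\{i_n\})$ for large $m$. The sets $K_n$ decrease, so they are eventually equal to some $K$. For large $m$ we have $i_m\in b^m(K)$, and hence $i_m\in b^m(J_a)$ for a prime $J_a\subset K$. This gives $K=K_m\subset J_a$. Thus $K=J_a$ and $i_m\in C_a\circ\theta^m$.
\end{proof}

This construction is a relative of Blackwell's decomposition of non-homogeneous Markov chains \cite{Bla}.

Let $A_a$ be the block of $A$ with columns $C_a$ and rows $C_a\circ\theta$. By the definition of $C_a$ and part 2, long products of these blocks have only finite entries. By stationarity, no row of $A_a$ equals $\eps$. Repeating nodes in a measurable way turns $A_a$ into a $k\times k$ matrix which satisfies (H2) and has no splitting. Theorem \ref{th-loynes} gives it a stationary regime, whose coordinates agree on repeated nodes. So there are a vector $v_a$ with support $C_a$ and an integrable $\lambda_a$ such that
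\begin{equation}\label{eq-block}
A_a\otimes v_a=\lambda_a+v_a\circ\theta,\qquad\text{and hence}\qquad A\otimes v_a\ge\lambda_a+v_a\circ\theta .
\end{equation}
Any such choice will do. The Lyapunov exponent of the block is $\gamma_a=E\lambda_a$. We call class $a$ \emph{basic} if $\gamma_a=\max_c\gamma_c$. This maximum equals $\gamma$, by Lemma \ref{le-path}.

\subsection{The criterion}
Suppose that $\lambda_a-\lambda_c$ is a coboundary for all basic $a$ and $c$. By adding a scalar random variable to each $v_a$, we can make the eigenvalues of the basic classes equal to one integrable function $\lambda$. For basic $a$ and $c$, we then set
\[
\beta_{ac}=\sup_{n\ge0}\ \min_{i\in C_c\circ\theta^n}\bigl(f^n(v_a)_i-S_n\lambda-(v_c\circ\theta^n)_i\bigr).
\]
By \eqref{eq-block} we have $\beta_{ac}\ge\beta_{ac}\circ\theta$, so $\beta_{ac}$ is a constant in $[-\infty,+\infty]$. It is the largest lasting delay that class $a$ can impose on class $c$. By Proposition \ref{pr-class}, $\beta_{aa}=0$, and $\beta_{ac}=-\infty$ unless $J_c\subset J_a$.

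\begin{theo}\label{th-mp}
Under (H3), the system has a stationary regime on $\Omega$ if and only if the following three conditions hold.
\begin{enumerate}
\item[(a)] Every initial class is basic.
\item[(b)] For all basic classes $a$ and $c$, the function $\lambda_a-\lambda_c$ is a coboundary on $\tilde\Omega$.
\item[(c)] For all basic classes $a$ and $c$, we have $\beta_{ac}<+\infty$.
\end{enumerate}
\end{theo}

The proof is in \S\ref{ap-mp}. If there is only one basic class, (b) and (c) hold automatically. The criterion is then Baccelli's comparison of exponents, without the assumption of a fixed structure.

\begin{exam}
The ring has $k$ classes, one for each token, and $\tilde\Omega=\Omega\times\mathbb Z/k\mathbb Z$. They are all initial and basic, and (b) fails. Next consider
\[
A(n)=\begin{pmatrix}0&\eps\\ \zeta(n)&\alpha(n)\end{pmatrix},
\]
with $(\alpha(n),\zeta(n))$ i.i.d.\ and integrable. Condition (a) reads $E\alpha\le0$. If $E\alpha=0$, condition (b) means that $\alpha=0$ almost surely. In that case $\beta_{12}$ is the essential supremum of $\zeta$. Thus none of the three conditions can be dropped.
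\end{exam}

\section{Appendix}

\subsection{Averaging and the Loynes scheme}
The first lemma is a version of the Krylov--Bogolyubov argument. It has to allow for points at which $F$ is undefined. Stationary laws at infinity are used for first order results in \cite{BoMa}.

\begin{lemm}\label{le-kb}
Assume (H1). Let $\mu_N$ be probabilities on $\Omega\times\Delta$, with marginal $P$, such that $\liminf\int\varphi\,d\mu_N\ge\gamma$ and $T\mu_N-\mu_N\to0$ in total variation. Then every limit point $\mu$ is a weak regime, and $\mu$ and almost all its ergodic components have exponent $\gamma$.

Under (H2), the same holds for the action of $(F,F^*)$ on $\Delta\times\Delta$, with both exponents $\gamma$ and $\gamma^*$, provided that also $\liminf\int\varphi^*d\mu_N\ge\gamma^*$.
\end{lemm}

\begin{proof}
For $M>0$, $\max(\varphi,-M)$ is a test function. Letting $N$ and then $M$ tend to infinity gives $\int\varphi\,d\mu\ge\gamma$. The integrals of $\varphi^-$ under $\mu$ and under $\mu_N$, for $N$ large, are bounded. So these measures give mass $O(1/M)$ to $\{\varphi<-M\}$, uniformly in $N$.

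Let $\chi_M$ be continuous with values in $[0,1]$, equal to $1$ on $[-M,\infty)$ and to $0$ below $-M-1$. If $h$ is a bounded test function, so is $\chi_M(\varphi)\,(h\circ T)$, extended by $0$. Letting $N$ and then $M$ tend to infinity gives $\int h\circ T\,d\mu=\int h\,d\mu$. Since no exponent exceeds $\gamma$, the claim about exponents follows. For the pair $(F,F^*)$, use the cut-off $\chi_M(\varphi)\chi_M(\varphi^*)$.
\end{proof}

Suppose that random vectors $y_n\neq\eps$ satisfy $\bar y_{n+1}\circ\theta=F(\bar y_n)$. Their \emph{averages} $\mu_N$ are the means over $n<N$ of the laws of $(\omega,\bar y_n(\omega))$. They satisfy $T\mu_N-\mu_N\to0$. The main example is the \emph{backward trajectory} $y_n(\omega)=f^n_{\theta^{-n}\omega}(x_0)$, with $x_0\in\R^k$. For this sequence $\tp y_n$ is integrable, and
\begin{equation}\label{eq-tel}
\sum_{n<N}E\varphi(\bar y_n)=E\tp y_N-\tp x_0=N\gamma+o(N).
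\end{equation}
Thus Lemma \ref{le-kb} applies, and ergodic weak regimes of exponent $\gamma$ exist.

The second lemma uses the monotone scheme of Loynes \cite{Loy}. It also extracts information from the case where the scheme diverges.

\begin{lemm}\label{le-loynes}
Assume (H1). On an ergodic finite extension $\Omega'$, let $\lambda$ be integrable with mean $\gamma$, and let $s\ne\eps$ be a random vector such that $f(s)\ge\lambda+s\circ\theta$. Define
\[
s_0=s,\qquad s_{n+1}\circ\theta=f(s_n)-\lambda .
\]
Then $s_n$ increases to a limit $s_\infty$. Let $D=\{i:s_{\infty,i}=+\infty\}$. Either $D=\emptyset$ almost surely and $f(s_\infty)=\lambda+s_\infty\circ\theta$, or there is a weak regime over $\Omega'$ of exponent $\gamma$ which is carried by $\{\supp x\subset D\}$.
\end{lemm}

\begin{proof}
We have $s_1\ge s_0$, and monotonicity follows by induction. If $D=\emptyset$ then $D\circ\theta=\emptyset$, so this event has probability $0$ or $1$. If it has probability $1$, we pass to the limit by continuity of $f$.

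Otherwise $\tp s_n\to\infty$, and $\bar s_{n,i}\to\eps$ for $i\notin D$. We have
\[
\tp f(0)\ge\varphi(\bar s_n)=\lambda+\tp s_{n+1}\circ\theta-\tp s_n\ge\lambda+(\tp s_n\circ\theta-\tp s_n).
\]
By (E2) the last bracket has mean $0$, so $E\varphi(\bar s_n)\ge\gamma$. Apply Lemma \ref{le-kb} to the averages of $(s_n)$. The test function $\sum_{i\notin D}\exp x_i$ has integral $0$ under any limit point.
\end{proof}

\subsection{Proof of Proposition \ref{pr-finite}}\label{ap-finite}

\begin{lemm}\label{le-count}
Let $V_1,\dots,V_m$ be bounded real random variables, and let $\rho$ be a law on $\R$. Up to almost sure equality, at most $m!$ of the random variables $\max_i(u_i+V_i)$, $u\in\R^m$, have law $\rho$.
\end{lemm}

\begin{proof}
Let $W$ be a random variable with values in $\Rm$ which is bounded above, and let $J\subset[m]$. We show by induction on $|J|$ that at most $|J|!$ variables of the form $M=W\oplus\max_{i\in J}(u_i+V_i)$ have law $\rho$. The lemma is the case $W=\eps$, $J=[m]$.

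The claim is clear if $J$ is empty. It is also clear if $W$ has law $\rho$, because $M\ge W$ then forces $M=W$. In the remaining case, write $e(U)$ for the essential supremum of $U$ on the event $\{U>W\}$, with $e(U)=-\infty$ if this event is null. Let $M$ have law $\rho$. Since $P(M>s)-P(W>s)=P(M>s\ge W)$, we have
\[
e(M)=\sup\{s:\rho((s,\infty))>P(W>s)\}=:s^* .
\]
This number is finite and does not depend on $M$. Moreover $e(M)=\max_{i\in J}e(u_i+V_i)$, so $e(u_i+V_i)=s^*$ for some $i$.

Now $e(u+\eta+V_i)\ge e(u+V_i)+\eta$ for $\eta>0$. Hence the equation $e(u+V_i)=s^*$ has at most one solution $a_i$. For each of the $|J|$ choices of $i$, apply the induction hypothesis to $W\oplus(a_i+V_i)$ and $J\setminus\{i\}$.
\end{proof}

Let $\mu$ be an ergodic weak regime, with conditional laws $\mu_\omega$. Since $\theta$ is invertible, $F_\omega$ sends $\mu_\omega$ to $\mu_{\theta\omega}$.

\medskip\noindent\emph{The supports.} Let $\mathcal I(\omega)$ be the family of supports of positive $\mu_\omega$-mass. The map $b_\omega$ sends it onto $\mathcal I(\theta\omega)$, and does so bijectively by (E1). The number of members of $\mathcal I(\omega)$ contained in $\supp x$ does not decrease along $T$, so it is constant. Considering a minimal member shows that the constant is $1$. Thus $\mathcal I(\omega)$ is an antichain.

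Let $\nu_{\omega,I}$ be $\mu_\omega$ conditioned on the face of support $I\in\mathcal I(\omega)$, and let $X_{\omega,I}$ be its topological support in that face. The map $F_\omega$ sends $\nu_{\omega,I}$ to $\nu_{\theta\omega,b_\omega(I)}$.

\medskip\noindent\emph{Compactness.} The function $\mu_\omega\{y:d(x,y)\le1\}$ does not decrease along $T$, so it is $\mu$-almost surely constant. The constant is positive because the faces are separable. Only finitely many disjoint balls can have this mass. Hence $X_{\omega,I}$ is bounded, and so it is compact.

\medskip\noindent\emph{An invariant law.} The measure $P(d\omega)\mu_\omega(dx)\mu_\omega(dy)$ is invariant, so $F$ preserves $d(x,y)$ almost surely, by (E1). For $x,y$ in the same face, \eqref{eq-ne} must then be an equality, and
\begin{equation}\label{eq-rigid}
t(F(x),F(y))=t(x,y)-\varphi(x)+\varphi(y).
\end{equation}
For $x$ of support $I$, put $c(\omega,x)=\int t(x,y)\,\nu_{\omega,I}(dy)$. By \eqref{eq-rigid}, $c\circ T=c-\varphi+\int\varphi\,d\nu_{\omega,I}$. Consequently the kernel
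\[
K_\omega(x,y)=t(x,y)-c(x)+c(y)=\max_{i\in I}\bigl((x_i-c(x))+(c(y)-y_i)\bigr)
\]
satisfies $K_{\theta\omega}(F(x),F(y))=K_\omega(x,y)$. The law of $K_\omega(x,\cdot)$ under $\nu_{\omega,I}$ is thus a $T$-invariant function of $(\omega,x)$. It equals a fixed law $\rho$, $\mu$-almost surely.

\medskip\noindent\emph{Counting.} Let $x,x'\in X_{\omega,I}$ be such that $K(x,\cdot)=K(x',\cdot)$ almost everywhere. By continuity the equality holds on $X_{\omega,I}$. Then $K(x,x')=K(x',x')=0$ and likewise $K(x',x)=0$, so $d(x,x')=0$. Lemma \ref{le-count}, with $V_i=c(y)-y_i$, now shows that $\nu_{\omega,I}$ is carried by at most $|I|!$ points.

We finish with the LYM inequality for the antichain $\mathcal I(\omega)$, which is used in the same way for periodic orbits in \cite{AGLN}:
\[
\sum_{I\in\mathcal I(\omega)}|I|!\le\sum_{I\in\mathcal I(\omega)}|I|!\,(k-|I|)!\le k!\,.
\]
Finally $\mu_\omega\{x\}$ does not decrease along $T$, so it is constant and $\mu_\omega$ is uniform. \qed

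\medskip
Together with \eqref{eq-tel} and Birkhoff's theorem, this shows that ergodic dominant eigenvectors exist under (H1).

\subsection{Merging branches, and proof of Proposition \ref{pr-tight}}\label{ap-merge}
Assume (H1), and let $Z$ be an ergodic dominant eigenvector. On its graph, $\varphi$ is integrable with mean $\gamma$. The triples $(\omega,z,z')$ with $z,z'\in Z(\omega)$ form a finite extension $Z^{(2)}$. On it we define
\[
\psi(\omega,z,z')=\varphi(\omega,z)-\varphi(\omega,z').
\]
Write $z\sim z'$ if $\psi$ is a coboundary on the ergodic component of $(\omega,z,z')$.

This relation is invariant under the shift, reflexive and symmetric. To see that it is transitive, take an ergodic component of the space of $(\omega,z,z',z'')$ on which $z\sim z'$ and $z'\sim z''$. There $\varphi(z)-\varphi(z'')=h\circ\theta-h$ for some $h$. Averaging $h$ over the admissible $z'$, with $(\omega,z,z'')$ fixed, shows that $z\sim z''$.

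We call the equivalence classes \emph{clusters}. They have a common size by ergodicity, and the pairs $(\omega,c)$, where $c$ is a cluster, form an ergodic finite extension $\Omega_Z$. Choose $h$ such that $\psi=h\circ\theta-h$ on $\{z\sim z'\}$. For $z$ in the cluster $c$, put
\[
H(\omega,z)=\frac1{|c|}\sum_{z'\in c}h(\omega,z,z'),\qquad
\lambda(\omega,c)=\frac1{|c|}\sum_{z'\in c}\varphi(\omega,z'),\qquad \hat z=z+H(\omega,z).
\]
Then $E\lambda=\gamma$, and
\begin{equation}\label{eq-lift}
\varphi-\lambda=H\circ\theta-H,\qquad f(\hat z)=\lambda+\hat z\circ\theta .
\end{equation}
The vector $s(\omega,c)=\bigoplus_{z\in c}\hat z$ therefore satisfies $f(s)\ge\lambda+s\circ\theta$. We call the sequence $s_n$ given by Lemma \ref{le-loynes} on $\Omega_Z$ the \emph{scheme of $Z$}, and say that it \emph{converges} if $D=\emptyset$.

Suppose that it converges. Then $F_\omega$ maps the set of vectors $\bar s_\infty(\omega,c)$ onto the corresponding set at $\theta\omega$, and these sets have constant cardinality by (E1). They form an eigenvector with at most as many branches as $Z$ has clusters. It is dominant, because $s_\infty\ge\hat z$.

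\begin{lemm}\label{le-same}
If all the branches of $Z$ have the same support, there is a dominant eigenvector with one branch and with that support.
\end{lemm}

\begin{proof}
By \eqref{eq-rigid}, $\psi$ is the coboundary of $-t(z,z')$, so there is a single cluster. Let $R=\max_{z,z'}t(\hat z,\hat z')$, which is finite. We have $s\le R+\hat z$ for every branch, and \eqref{eq-lift} gives $s_n\le R\circ\theta^{-n}+\hat z$. The sequence $s_n$ is increasing, and $\liminf R\circ\theta^{-n}<\infty$ by recurrence. So the scheme converges, and $\supp s_\infty=\supp z$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr-tight}]
Assume tightness for some $x_0$. The sets $\{x\in\Delta\cap\R^k:\np x\le M\}$ are closed. By (E4), a limit point of the averages of the backward trajectory is an interior weak regime.

If there is an interior weak regime, there is an ergodic one. By Proposition \ref{pr-finite} it is an eigenvector. It is dominant because its branches lie in $\R^k$, and Lemma \ref{le-same} gives a stationary regime.

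If $Z$ is a stationary regime, then $d(x(n),Z\circ\theta^n)\le d(x_0,Z)$. This gives tightness for every $x_0$.
\end{proof}

\subsection{Proof of Theorem \ref{th-pf}}\label{ap-pf}
We show that every ergodic dominant eigenvector has at most $k$ clusters, and that one of these eigenvectors has a convergent scheme. Both facts come from a comparison with the backward trajectory $y_n(\omega)=f^n_{\theta^{-n}\omega}(0)$.

\medskip\noindent\emph{Step 1: lags.} Let $Z$ be an ergodic dominant eigenvector. On its graph, define the lag and the defect by
\[
\ell_n(\omega,z)=t(z,\bar y_n),\qquad \delta_n(\omega,z)=t(z,\bar y_n)-t(f(z),f(\bar y_n)).
\]
We have $\ell_0=0$, $\ell_n\ge0$ and $\delta_n\ge0$. Moreover
\begin{equation}\label{eq-lag}
\ell_{n+1}\circ\theta=\ell_n-\delta_n-\varphi(z)+\varphi(\bar y_n).
\end{equation}
By induction, $\ell_n$ and $\delta_n$ are finite and integrable. Taking expectations, summing and using \eqref{eq-tel}, we get
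\begin{equation}\label{eq-defect}
\sum_{n<N}E\delta_n=E\tp y_N-N\gamma-E\ell_N\le E\tp y_N-N\gamma=o(N).
\end{equation}

\medskip\noindent\emph{Step 2: there are at most $k$ clusters.} Suppose that $Z$ has $p$ branches and more than $k$ clusters. On $Z^{(2)}$, put $U_n=\ell_n(z')-\ell_n(z)$. By \eqref{eq-lag},
\begin{equation}\label{eq-U}
U_{n+1}\circ\theta=U_n+\psi+\delta_n(z)-\delta_n(z').
\end{equation}
For each branch $z$ there is $i\in\supp z$ such that $\ell_n(z)=z_i-\bar y_{n,i}$. By the pigeonhole principle, two branches $z\not\sim z'$ share such an index. For this pair $U_n=z'_i-z_i$. Hence $|U_n|\le R(\omega)$, where $R$ is the largest modulus of a finite coordinate of a branch. Choose $M$ such that $P(R\le M)\ge1/2$. Then, for every $n$, the event $\{z\not\sim z',\ |U_n|\le M\}$ has probability at least $1/(2p^2)$ in $Z^{(2)}$.

Write $w$ for a point of $Z^{(2)}$. By (E4), the means over $n<N$ of the laws of $(w,U_n(w))$ have a limit point $\rho$ on $Z^{(2)}\times[-\infty,\infty]$, and
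\begin{equation}\label{eq-mass}
\rho\{z\not\sim z',\ |u|\le M\}\ge1/(2p^2).
\end{equation}
A continuous function on $[-\infty,\infty]$ is uniformly continuous on $\R$. By \eqref{eq-defect} and dominated convergence, the defects in \eqref{eq-U} therefore do not affect the limiting integral of a bounded test function. It follows that $\rho$ is invariant under $(w,u)\mapsto(\theta w,u+\psi(w))$.

Let $\rho_w$ be the restriction to $\R$ of the conditional law of $u$ given $w$. Then $\rho_{\theta w}$ is the translate of $\rho_w$ by $\psi(w)$. The total mass of $\rho_w$ is invariant. By \eqref{eq-mass}, it is positive on some ergodic component contained in $\{z\not\sim z'\}$. On that component, let $h(w)$ be the smallest median of $\rho_w/\rho_w(\R)$. Then $h\circ\theta-h=\psi$, which contradicts $z\not\sim z'$. (This last argument is the classical link between tightness and coboundaries; compare \cite{MoSc}.)

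\medskip\noindent\emph{Step 3: a divergent scheme lowers the lag.} Put $L^Z_n(\omega)=\max_{z\in Z(\omega)}\ell_n(\omega,z)$. Say that $V_n\to-\infty$ \emph{on average} if $\frac1N\sum_{n<N}P(V_n>-M)\to0$ for every $M$. This property is preserved by finite sums.

Suppose that the scheme of $Z$ does not converge. Project onto $\Omega\times\Delta$ the weak regime given by Lemma \ref{le-loynes}, and take a typical ergodic component. By Proposition \ref{pr-finite}, we obtain an ergodic dominant eigenvector $Z'$ such that the support of each $z'\in Z'(\omega)$ lies in $D(\omega,c)$ for some cluster $c$ of $Z(\omega)$. We claim that
\begin{equation}\label{eq-descent}
L^{Z'}_n-L^Z_n\to-\infty\quad\text{on average.}
\end{equation}

On $\Omega_Z$, put $m_{n,j}=t(s_j,\bar y_n)$ and $\hat\delta_n=\sum_{z\in c}\delta_n(z)$. By \eqref{eq-ne},
\[
m_{n+1,j+1}\circ\theta\le m_{n,j}-\lambda+\varphi(\bar y_n).
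\]
On the other hand $m_{n,0}=\max_{z\in c}(\ell_n(z)+H(z))$. So \eqref{eq-lift} and \eqref{eq-lag} give
\[
m_{n+1,0}\circ\theta\ge m_{n,0}-\lambda+\varphi(\bar y_n)-\hat\delta_n .
\]
Subtracting and iterating, we find that for $n\ge j$,
\[
m_{n,j}-m_{n,0}\le\sum_{l=1}^j\hat\delta_{n-l}\circ\theta^{-l}.
\]
Let $\eta_{n,j}(\omega)$ be the maximum of the right-hand side over the clusters. For fixed $j$, \eqref{eq-defect} gives $\sum_{j\le n<N}E\eta_{n,j}=o(N)$. Next let
\[
G_j(\omega)=\max_{z'\in Z'(\omega)}\ \min_c\ t(z',s_j(\omega,c)).
\]
The property of the supports of $Z'$ shows that $G_j\to-\infty$ almost surely. The triangle inequality $t(z',\bar y_n)\le t(z',s_j)+m_{n,j}$ yields
\[
L^{Z'}_n-L^Z_n\le G_j+\max_{z\in Z}H(z)+\eta_{n,j}.
\]
Given $M$, choose $j$ such that $G_j+\max H\le-M-1$ with probability as close to $1$ as we wish. Averaging over $n$ then proves \eqref{eq-descent}.

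\medskip\noindent\emph{Step 4: some scheme converges.} Suppose that none does. Step 3 gives an infinite sequence $Z_1,Z_2,\dots$ of ergodic dominant eigenvectors such that $L_n^{Z_j}-L_n^{Z_i}\to-\infty$ on average whenever $i<j$.

The law of $(\omega,\supp z)$ on the graph of $Z_i$ is an ergodic invariant probability for the support maps. By (E3), two of these laws coincide, say for $i<j$. Every branch $z$ of $Z_i$ then has the same support as some branch $z'$ of $Z_j$, and $\ell_n(z)\le t(z,z')+\ell_n(z')$. Thus $L_n^{Z_j}-L_n^{Z_i}$ is bounded below by a finite random variable which does not depend on $n$. This is a contradiction.

Some scheme therefore converges. By Step 2 and \S\ref{ap-merge}, it gives a dominant eigenvector with at most $k$ branches.

If $b_\omega(I)\supset I$ for all $I$, then $\supp z$ does not decrease along the shift. It is constant on the graph of an ergodic eigenvector, and Lemma \ref{le-same} gives $p=1$.

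\medskip\noindent\emph{Step 5: dependence on the past.} The construction can be carried out on the factor of $\Omega$ generated by $\{f_n,\ n\in\mathbb Z\}$. So assume that this sequence generates $\mathcal F$, and put $\mathcal F_n=\sigma(f_j,\ j<n)$. We show that every eigenvector $Z$ is then $\mathcal F_0$-measurable, up to null sets.

Give the nonempty finite subsets of $\Delta$ the Hausdorff distance $d_H$ associated with $\min(d,1)$. This metric space is separable. Let $\alpha_n$ be the infimum of $E\,d_H(Z,Y)$ over $\mathcal F_n$-measurable $Y$. Then $\alpha_n\to0$.

Take $n\ge1$ and such a $Y$. Put $Y'=F(Y)$ if $F$ is defined on all of $Y$, and $Y'=\{0\}$ otherwise. If $d_H(Z,Y)<1$, each point of $Y$ has the support of a branch of $Z$, so we are in the first case. Hence $d_H(Z\circ\theta,Y')\le d_H(Z,Y)$ in all cases. As $Y'\circ\theta^{-1}$ is $\mathcal F_{n-1}$-measurable, we get $\alpha_{n-1}\le\alpha_n$. Therefore $\alpha_0=0$. \qed

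\subsection{Proof of Theorem \ref{th-loynes}}\label{ap-loynes}
Every splitting satisfies $\gamma_\nu\le\gamma$ and $\gamma_\nu^*\le\gamma^*$. Hence $\max(\kappa,0)\le\gamma+\gamma^*$.

To $x\in\R^k$ associate the pair $(u,v)=(\bar x,\overline{-x})$. The action of $f$ becomes that of $(F,F^*)$. Since $u_i+v_i=-\np x$ for all $i$, these pairs lie in the compact set
\[
\Xi=\{(u,v)\in\Delta\times\Delta:\ u_i+v_i\text{ does not depend on }i\}.
\]
Call \emph{boundary} the part of $\Xi$ where the common value is $\eps$. There $u$ and $v$ have disjoint supports. The rest of $\Xi$ is $\{u\in\R^k\}$, which is forward invariant.

Let $\mathcal M$ be the set of invariant probabilities on $\Omega\times\Xi$ with marginal $P$ and exponents $\gamma$ and $\gamma^*$. It is nonempty, by Lemma \ref{le-kb} applied to a backward trajectory. We claim:
\begin{equation}\label{eq-bd}
\text{if some member of $\mathcal M$ charges the boundary, then }\kappa=\gamma+\gamma^*\ge0 .
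\end{equation}
Indeed, some ergodic member is then carried by the boundary, and the law $\nu$ of $(\omega,\supp u,\supp v)$ is a splitting. Since $u\le e_{\supp u}$, Birkhoff's theorem gives $\gamma_\nu\ge\gamma$. In the same way $\gamma_\nu^*\ge\gamma^*$.

\medskip\noindent\emph{Part 1.} If no member of $\mathcal M$ charges the boundary, there is an interior weak regime. Proposition \ref{pr-tight} then gives $\gamma+\gamma^*=0$. Together with \eqref{eq-bd}, this shows that $\gamma+\gamma^*=\max(\kappa,0)$ in all cases.

\medskip\noindent\emph{Part 2, sufficiency.} Let $\kappa<0$. By \eqref{eq-bd} and Proposition \ref{pr-tight}, there is a stationary regime $Z$. Under any interior weak regime, $d(x,Z)$ is invariant, by (E1).

Suppose that no constant bounds $d(x,Z)$ almost surely under all interior weak regimes. By conditioning, we obtain interior weak regimes $\mu_m$ carried by $\{d(x,Z)\ge m\}$. Their images on $\Omega\times\Xi$ belong to $\mathcal M$, because every vector of $\R^k$ has growth rate $\gamma$ under $f$ and $\gamma^*$ under $f^*$. By Lemma \ref{le-kb}, a limit point belongs to $\mathcal M$. It gives no mass to the open sets $\{u_1+v_1>-M\}$, so it is carried by the boundary. This contradicts \eqref{eq-bd}. Let $C$ be a common bound.

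Fix $x_0\in\R^k$, and let $d_\infty$ be the decreasing limit of $d(f^n(x_0),Z\circ\theta^n)$. Let $\mu$ be a limit point of the averages of the backward trajectory from $x_0$. It is an interior weak regime, by tightness. For $\eta>0$ and $M<\infty$, (E4) gives
\[
0=\mu\{C+\eta\le d(x,Z)\le M\}\ge P\{d_\infty\ge C+\eta,\ d(x_0,Z)\le M\}.
\]
So $d_\infty\le C$ almost surely. This holds simultaneously for all rational $x_0$, and hence for all $x_0$ by \eqref{eq-ne}.

\medskip\noindent\emph{Part 2, necessity.} Let $Z$ be a stationary regime and suppose that $\kappa\ge0$. Since $\gamma+\gamma^*=0$, some splitting $\nu$ has $\gamma_\nu=\gamma$ and $\gamma_\nu^*=\gamma^*$. The topical maps $g_\omega(x)=f_\omega(x+Z)-f_\omega(Z)$ fix $0$. They and their duals have the same support maps as $f$ and $f^*$, and $g^n(x)=f^n(x+Z)-f^n(Z)$.

Under $\nu$, the sequence $a_n=\tp g^n(e_I)$ is nonpositive and subadditive, and $a_n/n\to\gamma_\nu-\gamma=0$ in probability. By Kingman's theorem $\inf_nEa_n/n=0$. Hence $a_n=0$ almost surely, for every $n$. In the same way $\tp(g^*)^n(e_J)=0$.

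Let $x$ equal $M>0$ on $I$ and $0$ elsewhere. Then $x\ge M+e_I$ and $-x\ge e_J$. It follows that $\tp g^n(x)\ge M$ and $\tp(-g^n(x))\ge0$. So the trajectory started at $Z+x$ stays at distance at least $M$ from $Z\circ\theta^n$. As $M$ is arbitrary, \eqref{eq-attr} fails for every $C$. \qed

\subsection{Proof of Theorem \ref{th-mp}}\label{ap-mp}

\begin{lemm}\label{le-path}
Let $Z$ be an ergodic dominant eigenvector over $\tilde\Omega$. There is a class $a$ with $\gamma_a=\gamma$ which meets the support of a branch of $Z$ with positive probability. In particular $\gamma=\max_a\gamma_a$.
\end{lemm}

\begin{proof}
On the graph of $Z$, whose points we denote by $w$, we have $A\otimes z=\varphi+z\circ\theta$. For $i\in\supp z(\theta w)$, let $p_w(i)$ be the least $j$ such that $A_{ij}+z_j(w)=\varphi(w)+z_i(\theta w)$. The sets
\[
K(w)=\bigcap_n p_w\circ\cdots\circ p_{\theta^{n-1}w}\bigl(\supp z(\theta^nw)\bigr)
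\]
are nonempty. The map $p_w$ sends $K(\theta w)$ onto $K(w)$, and does so bijectively by (E1). This defines a further finite extension. On one of its ergodic components we obtain a stationary path $(i_n)$, with $i_n\in\supp z\circ\theta^n$.

By Proposition \ref{pr-class} the path eventually stays in one class. By stationarity and ergodicity it lies in a fixed class $a$ at all times. Its first $n$ arcs have total weight $S_n\varphi+(z\circ\theta^n)_{i_n}-z_{i_0}$. Divided by $n$, this tends to $\gamma$ in probability, so $\gamma_a\ge\gamma$. The reverse inequality holds for every class.
\end{proof}

\noindent\emph{Necessity.} Let $Z$ be a stationary regime, with $A\otimes Z=\lambda_Z+Z\circ\theta$ and $E\lambda_Z=\gamma$. Let $a$ be an initial class. By part 3 of Proposition \ref{pr-class}, the restriction of $Z$ to $C_a$ is an eigenvector of the block $A_a$, with eigenvalue $\lambda_Z$. So $\gamma_a=\gamma$, which is (a).

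For a basic class $a$, put $\tau_a=t(v_a,Z)$. Applying $A$ to $v_a\le\tau_a+Z$ and using \eqref{eq-block}, we get
\[
\tau_a\circ\theta-\tau_a\le\lambda_Z-\lambda_a .
\]
Both sides have mean $0$, the left one by (E2). So they are equal, and (b) follows.

Now normalize the $v_a$ so that $\lambda_a=\lambda$ for all basic $a$. The equality just proved shows that $\tau_a-\tau_c$ is invariant, and hence constant. It also gives
\[
f^n(v_a)\le\tau_a+S_n\lambda_Z+Z\circ\theta^n=S_n\lambda+(\tau_a+Z)\circ\theta^n .
\]
Since $\min_{i\in C_c}(Z_i-v_{c,i})=-\tau_c$, we obtain $\beta_{ac}\le\tau_a-\tau_c$. This is (c).

\medskip\noindent\emph{Sufficiency.} Assume (a), (b) and (c), and normalize as above. For basic $a$, let $s^a_n$ be the increasing sequence given by Lemma \ref{le-loynes} on $\tilde\Omega$, started from $v_a$. By (max,+) linearity, $s_n=\bigoplus_as^a_n$ is the sequence started from $\bigoplus_av_a$, where $a$ runs over the basic classes.

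The support of $s^a_n$ equals $J_a$ with probability tending to $1$. The maximal primes cover $[k]$, and their classes are basic by (a). So no coordinate of $s_\infty$ equals $\eps$.

Next we show that the divergence set $D$ of $(s_n)$ meets no basic class. Otherwise there are basic classes $a$ and $c$ such that, with positive probability, $s^a_n$ tends to $+\infty$ at some node of $C_c$. For large $m$, this node is joined to every node of $C_c\circ\theta^m$, and divergence propagates along arcs. By stationarity, $s^a_n$ then tends to $+\infty$ on all of $C_c$ with positive probability. But $s_n^a\circ\theta^n=f^n(v_a)-S_n\lambda$, so that
\[
\min_{i\in C_c}(s^a_{n,i}-v_{c,i})\le\beta_{ac}\quad\text{for all }n .
\]
This contradicts (c).

If $D$ were nonempty, Lemma \ref{le-loynes} and Proposition \ref{pr-finite} would give an ergodic dominant eigenvector over $\tilde\Omega$ with supports contained in $D$. By Lemma \ref{le-path}, $D$ would then meet a basic class. Hence $D=\emptyset$, and $s_\infty\in\R^k$ solves $A\otimes s_\infty=\lambda+s_\infty\circ\theta$ on $\tilde\Omega$. The law of $(\omega,\bar s_\infty)$ is an interior weak regime over $\Omega$. Proposition \ref{pr-tight} gives a stationary regime on $\Omega$. \qed

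\end{document}
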